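# Sample average approximation with mixed expectation and per-scenario constraints can fail for almost every right-hand side in a cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a stochastic program with bounded affine data, five first-stage variables, two expectation equalities, and one complementarity constraint per scenario. It is feasible for every right-hand side in the unit square. Yet for almost every right-hand side, with probability one, its sample average approximation is eventually infeasible along a fixed sequence of sample sizes. The example is extremal among problems on a polytope with $C^2$ data, a compact event space, and P-matrix complementarity recourse. In that class, with $n$ first-stage variables and $p$ expectation equalities relaxed by $\delta_N\to0$, convergence for almost every right-hand side is guaranteed if and only if $p=1$, or $n\le p+2$, or $\liminf\sqrt N\delta_N>0$.

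*Key words:* Sample average approximation, expectation constraints, complementarity constraints, Sard's theorem

## 1. Introduction

In a stochastic optimization problem with mixed expectation and per-scenario constraints (SOESC), some conditions hold in each outcome and others only on average. A forward market for electricity is an example [1]: spot prices solve a complementarity system in every scenario, and forward prices are tied to their expectations. Prescribed mean terminal states in stochastic control also lead to expectation equalities [11].

Anitescu and Birge [1] prove that sample average approximation (SAA) converges for SOESC when the event space is finite, a constraint qualification and a second-order condition hold, and the sampled problems have solutions near the true one. They leave open both infinite event spaces and the perturbation analysis that would make the sampled problems solvable. Two-stage generalized equations are treated under regularity hypotheses in [5]. Lew, Bonalli, and Pavone [11] show that sampled equalities can be infeasible without a constraint qualification, and they restore convergence by allowing a violation $\delta_N=CN^{-1/2+\epsilon}$.

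In the infeasibility examples of [11], the right-hand sides at which SAA fails form a null set. For sufficiently smooth constraints this is always so, since Sard's theorem makes the constraint qualification generic [15]. One might therefore hope that the solvability assumption of [1] holds for almost every right-hand side.

This paper shows that it need not, even with bounded affine data and one complementarity constraint per scenario. Theorem 1 gives an example whenever $p\ge2$, $n\ge p+3$, and $\liminf\sqrt N\delta_N=0$. In a variant, the sampled problem is always solvable but its value does not converge to the true one. Theorem 2 shows that, in the class of Section 2, SAA converges for almost every right-hand side in all remaining cases. In particular, any positive multiple of $N^{-1/2}$ is then a sufficient tolerance for convergence with probability one, with no iterated-logarithm factor.

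The closest geometric precedents are Kaufman's rank-one map of a cube onto a square [10] and the smoothness thresholds of Bates for such maps [3]. Those results are deterministic. Here the map must be the mean of bounded complementarity responses, and its range must be destroyed by i.i.d. sampling, although sampling error tends to restore full rank. We arrange for the sampling error itself to slide different parts of the range onto one another, as in a Besicovitch set.

## 2. Formulating SOESC with a variable right-hand side

For $b\in\mathbb R^p$, consider

$$
\begin{array}{rl}
\min\limits_{x\in X,\ y(\omega)\in\mathbb R^m}& E[\phi(x,y(\omega),\omega)]\\
\text{s.t.}& E[\psi(x,y(\omega),\omega)]=b,\\
&0\le y(\omega)\perp M(\omega)y(\omega)+q(x,\omega)\ge0,\quad\forall\omega\in\Omega .
\end{array}\tag{1}
$$

After adding slack variables, this is an instance of the formulation in [1, Section 2]. We assume the following.

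**[H1]** $X\subset\mathbb R^n$ is a nonempty compact polytope, and $\Omega$ is a compact metric space with a Borel probability measure.

**[H2]** $M$ is continuous, and each $M(\omega)$ is a P-matrix, that is, its principal minors are positive.

**[H3]** $\phi$ is continuous. The maps $\psi,q$ and their first and second derivatives in $(x,y)$ are continuous in $(x,y,\omega)$.

By [H2], the complementarity system has a unique solution $\tilde y(x,\omega)$ [6]. It equals one of the basic solutions $y^I=(-M_{II}^{-1}q_I,0)$, $I\subset\{1,\dots,m\}$. It is locally bounded and has a closed graph, so it is continuous. Hence $\Psi(x,\omega)=\psi(x,\tilde y(x,\omega),\omega)$ is a continuous selection of finitely many $C^2$ functions of $x$. On $X$ it is bounded and Lipschitz, uniformly in $\omega$.

Let $f(x)=E[\phi(x,\tilde y(x,\omega),\omega)]$ and $F(x)=E[\Psi(x,\omega)]$. Let $f_N,F_N$ be the corresponding averages over the first $N$ terms of an i.i.d. sequence. For deterministic tolerances $0\le\delta_N\to0$, the true and sampled values are

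$$
\begin{aligned}
v(b)&=\min\{f(x):x\in X,\ F(x)=b\},\\
v_N(b)&=\min\{f_N(x):x\in X,\ |F_N(x)-b|\le\delta_N\},
\end{aligned}\tag{2}
$$

with $\min\emptyset=+\infty$. Ordinary SAA is the case $\delta_N=0$.

With probability one (w.p. 1), $f_N\to f$ and $F_N\to F$ uniformly on $X$ [14, Theorem 7.48]. Compactness then gives $\liminf v_N(b)\ge v(b)$. If $v_N(b)\to v(b)<\infty$, every accumulation point of sampled solutions solves (1). To prove convergence, it thus suffices to approximate one true solution by feasible points of the sampled problems.

**Notation** We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ and $|\cdot|_2$ for the $\ell_1$ and Euclidean norms, and vol for Lebesgue measure. The closed $w$-neighborhood of a set $Z$ is $Z^{+w}$. The constant $C$ may change from line to line.

## 3. Convergence of approximations for almost every right-hand side

**Definition** A convex function $g$ *controls* a map $F$ on an open convex set if all functions $g\pm F_i$ are convex there. A map is *d.c.* if it is controlled near each point.

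The first lemma is a uniform version of the mixing lemma of [18].

**Lemma 1.** *Under [H1]–[H3], $F$ is d.c. on $\mathbb R^n$.*

**Proof** Work on a ball. Let $u$ be a component of $\Psi(\cdot,\omega)$, and let $u_I$ be the function obtained by substituting $y^I$ for $\tilde y$. Put
$$g=\sum_{\{I,I'\}}|u_I-u_{I'}|+C|x|_2^2 .$$
The Hessians of the $u_I$ are uniformly bounded. We can therefore choose $C$, independently of $\omega$, so that $g$ and all $g\pm u_I$ are convex and remain so when any terms of the sum are deleted.

Given $x_0$, choose $I$ with $u_I(x_0)=u(x_0)$. Near $x_0$ we have $\pm u\ge\pm u_I-\sum_{I'}|u_I-u_{I'}|$, where the sum is over those $I'$ with $u_{I'}(x_0)=u(x_0)$. Thus $g\pm u$ has a local convex minorant touching it at $x_0$. A continuous function with this property at every point is convex. Now sum over components and take expectations. □

The next lemma is of Morse–Sard type; for d.c. maps on the plane, see [12]. We use Minty's parametrization of a subdifferential to reduce it to a classical covering argument.

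**Lemma 2.** *Let $G$ be a d.c. map from an open subset of $\mathbb R^d$ to $\mathbb R^k$, where $1\le d\le2k$. Then $G(\{w:DG(w)=0\})$ is null.*

**Proof** We may work on a ball where a Lipschitz convex function $h$ controls $G$. For each $w$ with $DG(w)=0$, choose $s\in\partial h(w)$ and put $z=w+s$. Then $s$ is also a subgradient of each $h\pm G_i$. For two such points,
$$|G(w')-G(w)|\le h(w')-h(w)-s^T(w'-w)\le(s'-s)^T(w'-w)\le|z'-z|_2^2 .$$
Thus $H(z)=G(w)$ is well defined. It extends, with the same inequality, to the compact closure $Z$ of the set of points $z$.

Fix an integer $j$. Cover $Z$ by the $O(\rho^{-d})$ grid cubes $Q$ of side $\rho<1$ that meet it, and divide each into $j^d$ equal subcubes.

If every subcube of $Q$ meets $Z$, any two points of $Z\cap Q$ are joined in $Z$ by $O(j)$ steps of length $O(\rho/j)$. Then $H(Z\cap Q)$ has diameter $O(\rho^2/j)$ and volume $O(\rho^d/j)$.

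Each remaining cube has a subcube in $Z^{+\rho}\setminus Z$. Since the volume of that set tends to zero, there are $o(\rho^{-d})$ such cubes, and each contributes $O(\rho^{2k})=O(\rho^d)$. Letting $\rho\to0$ gives $\operatorname{vol}H(Z)\le C/j$, and $j$ is arbitrary. □

**Definition** A point $x$ is *stable* for $F$ if, for every neighborhood $V$ of $x$, all continuous maps that are uniformly close enough to $F$ on $V$ take the value $F(x)$ in $V$.

**Lemma 3.** *Let $F$ be a d.c. map from an open subset of $\mathbb R^n$ to $\mathbb R^p$, where $p=1$ or $n\le p+2$. Then, for almost every $b$, every point of $F^{-1}(b)$ is stable.*

**Proof** We use induction on $n$. For $n<p$ the range is null, because $F$ is locally Lipschitz. Let $n\ge p$, and work on a ball where $g$ controls $F$.

The points where $g$ is not differentiable lie in countably many sets $\theta(\mathbb R^{n-1})$ with $\theta$ d.c. [21]. Compositions of d.c. maps are d.c. [7]. If $t$ is stable for $F\circ\theta$, then $\theta(t)$ is stable for $F$. The induction hypothesis therefore handles these points.

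Now let $g$ be differentiable at $x_0$. Subtracting a linear function, we assume $\nabla g(x_0)=0$. The convex functions $g\pm F_i$ have a differentiable sum, so they are differentiable, and hence strictly differentiable, at $x_0$. Put $\nu=\min\{\operatorname{rank}DF(x_0),p-1\}$. After reordering coordinates,
$$\Phi(x)=(F_1(x),\dots,F_\nu(x),x_{\nu+1},\dots,x_n)$$
has an invertible strict derivative at $x_0$. It maps a small ball onto an open set, with an $L$-Lipschitz inverse. Shrink the ball until $g$ is $1/(2L)$-Lipschitz on it. On an open box around $\Phi(x_0)$, write $F\circ\Phi^{-1}(u,w)=(u,G(u,w))$ with $u\in\mathbb R^\nu$.

This map is d.c. (compare [18]). Indeed, let $x_1,x_2,x$ be the preimages of two points of the box and of their midpoint. Put $\bar x=(x_1+x_2)/2$ and $\Delta=(g(x_1)+g(x_2))/2-g(\bar x)$. Since $g$ controls $\Phi$, we have $|x-\bar x|\le L\Delta$. Therefore
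$$\tfrac12(g(x_1)+g(x_2))-g(x)\ge\Delta/2,\qquad\left|\tfrac12(F(x_1)+F(x_2))-F(x)\right|\le C\Delta ,$$
and $2C\,g\circ\Phi^{-1}$ controls $F\circ\Phi^{-1}$. For each $\nu$, countably many such charts cover the corresponding points $x_0$, so it suffices to treat one chart.

Suppose $\nu\le p-2$. At each point of the chart where $g$ is differentiable and $DF$ has rank $\nu$, we have $D_wG=0$. These points form a Borel set, so their image is measurable. Since $n-\nu\le p+2-\nu\le2(p-\nu)$, Lemma 2 shows that each $u$-section of the image is null. By Fubini's theorem, the image is null.

Suppose $\nu=p-1$, so that $G$ is scalar. If $w_0$ is a local extremum of $G(u_0,\cdot)$, then $(u_0,G(u_0,w_0))$ lies on the graph of $u\mapsto\max_VG(u,\cdot)$ or $u\mapsto\min_VG(u,\cdot)$ for a closed rational box $V$. These countably many graphs are null.

Otherwise there are $w_\pm$ arbitrarily near $w_0$ with $G(u_0,w_-)<G(u_0,w_0)<G(u_0,w_+)$. For small $\rho$, each component of $(u-u_0,\,G-G(u_0,w_0))$ has strictly opposite signs on the corresponding pair of faces of $\{|u-u_0|\le\rho\}\times[w_-,w_+]$. These signs survive small perturbations, and the Poincaré–Miranda theorem gives stability. □

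Lemma 3 does not assert a constraint qualification. For $n=p+2$, the critical values of a $C^2$ map can already fill a cube [19].

We next treat positive tolerances, in all dimensions. The counting step below is the one behind the Marcinkiewicz integral [16].

**Lemma 4.** *Assume [H1]–[H3] and $\liminf\sqrt N\delta_N>0$. For almost every $b$ and each $x^*\in X$ with $F(x^*)=b$, w.p. 1 the sampled problems have, for all large $N$, feasible points $x^N\to x^*$.*

**Proof** For $i\ge0$, put $\sigma_i=2^{-i}$ and call $\{N:4^i\le N<4^{i+1}\}$ block $i$. Choose $\eta\in(0,1)$ such that $\delta_N\ge3\eta\sigma_i$ throughout block $i$ for large $i$.

For a compact set $Z\subset F(X)$ and $b\in Z$, call $i$ *$k$-bad* if some point within $2^k\sigma_i$ of $b$ is farther than $\eta\sigma_i$ from $Z$. In that case, some point within $2^k\sigma_i$ of $b$ is at distance exactly $\eta\sigma_i$ from $Z$. Hence the shell
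$$T_i=\{\eta\sigma_i/2<\operatorname{dist}(\cdot,Z)<3\eta\sigma_i/2\}$$
has volume at least $(\eta\sigma_i)^p$ within distance $2^{k+1}\sigma_i$ of $b$. The shells lie in a fixed bounded set, and each point belongs to at most two of them. By Fubini's theorem,
$$\int_Z\#\{i: i\text{ is }k\text{-bad}\}\,db\le(2^{k+2}/\eta)^p\sum_i\operatorname{vol}T_i\le C2^{kp}.$$

Apply this to $Z=F(V\cap X)$ for the $O(2^{kn})$ closed dyadic cubes $V$ of side $2^{-k}$ meeting $X$. Let $B_k(b)$ count the pairs $(V,i)$ for which $b\in F(V\cap X)$ and $i$ is $k$-bad. Then $\int B_k\le C2^{k(n+p)}$. Consequently, for almost every $b$,
$$B_k(b)\le C(b)\,2^{k(n+p+1)}\quad\text{for all }k\ge0.\tag{3}$$

Fix such a $b$, a point $x^*$, and dyadic cubes $V_k\ni x^*$ of side $2^{-k}$. Let $k(i)$ be the largest $k\le i$ such that, for every $k'\le k$, the index $i$ is not $k'$-bad for $F(V_{k'}\cap X)$. By (3), $k(i)$ is defined for large $i$ and tends to infinity. It equals $k$ for at most $B_{k+1}(b)+1$ indices.

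For $k=k(i)$, choose a deterministic set $Y_i\subset V_k\cap X$ of at most $C2^{kp}$ points such that every point within $2^k\sigma_i$ of $b$ is within $2\eta\sigma_i$ of $F(Y_i)$. Put $e_N=F_N-F$, and consider the inequalities
$$|e_N(x^*)|\le2^k\sigma_i,\qquad|e_N(x)-e_N(x^*)|\le\eta\sigma_i\quad(x\in Y_i).\tag{4}$$

For $l$ independent centered variables bounded by $\beta$, the probability that some partial sum exceeds $t$ in modulus is at most $2\exp(-t^2/(2l\beta^2))$ [8]. The summands in (4) are bounded by $C$ and $C2^{-k}$, respectively. Thus (4) fails somewhere in block $i$ with probability at most $C2^{kp}\exp(-4^k/C)$. By (3), these probabilities are summable in $i$, so w.p. 1, (4) holds for all large $N$.

For such $N$, choose $x^N\in Y_i$ with $F(x^N)$ within $2\eta\sigma_i$ of $b-e_N(x^*)$. Then $|F_N(x^N)-b|\le3\eta\sigma_i\le\delta_N$ and $|x^N-x^*|\le2^{-k(i)}$. □

The exceptional set cannot be removed. If $\psi=\omega$ is a random sign and $b=0$, the law of the iterated logarithm defeats every tolerance $CN^{-1/2}$.

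## 4. Example showing the limits of the theory

We first take $n=5$, $p=2$, and $X=[0,1]^5$. For a $\mathbb Z^5$-periodic function $u$, scalar or vector valued, define
$$[u]_r=\sum_{\xi\in\mathbb Z^5}(1+r|\xi|_1)^2|\hat u(\xi)|,\qquad r>0.$$
This norm increases with $r$. For scalar $u$, positive integers $K$, and $r\le1$,
$$[uu']_r\le[u]_r[u']_r,\qquad[u'(K\,\cdot)]_r=[u']_{Kr},\qquad[u']_1\le r^{-2}[u']_r.\tag{5}$$

The constraint $0\le y\perp y-a^Tx+c\ge0$ has the solution $y=(a^Tx-c)_+$. We represent maps as means of such functions by the method of Barron and Breiman [2, 4]. The Morse–Sard property of these means is discussed, for another purpose, in [20].

**Lemma 5.** *Let $F$ be an $\mathbb R^2$-valued periodic map with $[F]_1\le\Lambda$. There are bounded random coefficients such that*
$$\Psi(x,\omega)=\kappa\,(a^Tx-c)_++Bx+\beta$$
*has mean $F$ on $X$. With $C$ depending only on $\Lambda$, the error $W=\sqrt N(F_N-F)$ satisfies the following for every $N$.*

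*(a) $E[\operatorname{Lip}W]\le C$.*

*(b) For each interior point $x_0$ of $X$ there is a real random variable $A$, with density at most $C$ and $E[A^2]\le C$, such that, whenever $x_0+te_1\in X$,*
$$E\,|W_1(x_0+te_1)-W_1(x_0)-tA|^2\le C|t|^3.$$

**Proof** Write $F(x)=\hat F(0)+\sum_{\xi\ne0}g_\xi(a_\xi^Tx)$, where $a_\xi=\xi/|\xi|_1$ and $g_\xi(t)=\operatorname{Re}(\hat F(\xi)e^{2\pi\mathrm i|\xi|_1t})$. Draw $\xi\ne0$ with positive probabilities $\pi_\xi\ge|\xi|_1^2|\hat F(\xi)|/(2\Lambda)$. Independently, draw $c$ and $\zeta$ uniformly from $[-1,1]$. Set $a=a_\xi$ and $\kappa=2g_\xi''(c)/\pi_\xi$, so that $|\kappa|\le16\pi^2\Lambda$. For $|t|\le1$,
$$g_\xi(t)=g_\xi(-1)+g_\xi'(-1)(t+1)+\int_{-1}^1g_\xi''(c)(t-c)_+\,dc .$$
Hence $F(x)-E[\kappa(a^Tx-c)_+]$ is an affine map $B_0x+\beta$ on $X$. Obtain $B$ by adding $\zeta$ to the $(1,1)$ entry of $B_0$. We take $\Omega$ to be the closure of the range of $(a,c,\kappa,\zeta)$.

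(a) For almost every $x$, $DW(x)$ is the empirical process of $\kappa a^T\mathbf 1\{a^Tx>c\}+B$. As $x$ varies, each entry ranges over a uniformly bounded VC-subgraph class of bounded index. The expected supremum of such a process is bounded in terms of the uniform bound and the index alone [17, Theorems 2.6.7 and 2.14.1].

(b) Take $A=\partial_1W_1(x_0)$, which exists w.p. 1 and has bounded second moment. It is the sum of $N^{-1/2}\sum\zeta_i$ and an independent variable. The former has a log-concave density of variance $1/3$, which is at most $\sqrt3$. The linearization error of one summand is at most $|\kappa||t|$, and it vanishes unless $|c-a^Tx_0|\le|t|$. That event has probability at most $|t|$. □

We build $F$ from nested cubes. Fix a smooth $\chi:\mathbb R^5\to[0,1]$ that is supported in $(0,1)^5$ and equals one on $[1/4,3/4]^5$.

**Definition** A *pattern* consists of a positive integer $K$, a finite set $D\subset\mathbb R^2_+$ of *digits*, and an injection $z:D\to\mathbb Z^5$ whose cubes $(z(d)+[0,1]^5)/K$ lie in $[1/4,3/4]^5$. We associate with it the periodic extensions of
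$$S(x)=\sum_{d\in D}\chi(Kx-z(d)),\qquad G(x)=\sum_{d\in D}d\,\chi(Kx-z(d)).$$

A sequence of patterns generates a tree of cubes. The cube of level $0$ is $X$, and the children of a cube of level $\ell-1$ form a scaled copy of pattern $\ell$. Cubes of level $\ell$ have side $r_\ell=(K_1\cdots K_\ell)^{-1}$. For a cube $Q$, let $d(Q)$ be its digit, $b(Q)$ the sum of the digits of $Q$ and its ancestors, and $\chi_Q$ the copy of $\chi$ scaled to $Q$. Put
$$F=\sum_{\ell\ge1}F^{(\ell)},\qquad F^{(\ell)}(x)=\sum_{Q\text{ of level }\ell}d(Q)\chi_Q(x)=G_\ell(x/r_{\ell-1})\prod_{i<\ell}S_i(x/r_{i-1}).$$
The last equality holds because $\chi_Q=1$ on the children of $Q$. For the same reason, on the part of $Q$ outside its children, $F$ takes values in the segment $I_Q=[b(Q)-d(Q),\,b(Q)]$, with $I_X=\{0\}$. Applying (5) with $r=r_\ell$ gives
$$[F^{(\ell)}]_1\le K_\ell^2[G_\ell]_{1/K_\ell}\prod_{i<\ell}K_i^2[S_i]_{1/K_i}.\tag{6}$$

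We use two kinds of patterns. Write $\Delta_J=\{0,1/J,\dots,(J-1)/J\}^2$. For an even integer $j$, put $\mu=j^5$. The *standard pattern at scale $\varepsilon$* has $K=2j^2$ and $D=\varepsilon\Delta_\mu$. Its $\mu^2=(j^2)^5$ cubes fill $[1/4,3/4]^5$ in some fixed order.

**Lemma 6.** *For large $j$, the standard pattern satisfies $K^2[S]_{1/K}\le\mu/2$.*

**Proof** We have $\hat S(\xi)=K^{-5}\hat\chi(\xi/K)\prod_{i=1}^5h(\xi_i)$, where $h(t)=\sum_{z=K/4}^{3K/4-1}e^{-2\pi\mathrm itz/K}$. This geometric sum is $K$-periodic and satisfies $K^{-1}\sum_{t=0}^{K-1}|h(t)|\le C\log K$. Since $\hat\chi$ decays rapidly, the sum of $(1+|\xi|_1/K)^2|\hat\chi(\xi/K)|$ over any residue class modulo $K$ is at most $C$. Thus $K^2[S]_{1/K}\le Cj^4(\log j)^5=o(j^5)$. □

This is where the fifth variable is used. Fix such a $j$. The standard pattern then has $K^2[G]_{1/K}=\gamma\varepsilon$ for an absolute constant $\gamma$.

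The second pattern comes from Kahane's construction of Besicovitch sets [9].

**Lemma 7.** *Given $R,\eta>0$, there are an integer $J\ge4$ and numbers $s_0,\dots,s_{J-1}\in J^{-1}\mathbb Z\cap[0,1/3]$ with the following property. If $\rho(\alpha)$ is the measure in $\mathbb R/\mathbb Z$ of the $3/J$-neighborhood of $\{i/J+\alpha s_i:0\le i<J\}$, then $\int_{-R}^R\rho(\alpha)\,d\alpha\le\eta$.*

**Proof** Take $J=4^t$. Write $i/J=\sum_{l=1}^t4^{-l}(2\beta_l+\beta_l')$ with $\beta_l,\beta_l'\in\{0,1\}$, and put $s_i=\sum_{l=1}^t4^{-l}\beta_l'$. Then $i/J+\alpha s_i\in2\mathcal C+(1+\alpha)\mathcal C$, where $\mathcal C=\{\sum_{l\ge1}4^{-l}\beta_l:\beta_l\in\{0,1\}\}$. By Besicovitch's theorem, the four-corner Cantor set $\mathcal C\times\mathcal C$ has a null projection in almost every direction [13]. These projections are compact, so $\rho(\alpha)\to0$ as $t\to\infty$ for almost every $\alpha$. Dominated convergence completes the proof. □

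Let $K$ be a multiple of $4J$. The *sliding pattern at scale $\varepsilon'$* has $D=\varepsilon'\Delta_J$ and assigns to the digit $\varepsilon'(i,i')/J$ the position
$$z=\tfrac K4(1,1,1,1,1)+(Ks_i/4,\ i,\ i',\ 0,\ 0).$$
Its cube lies within $J/K$ of the point $\frac14(1,1,1,1,1)+\frac14s_ie_1$.

We insert these small digits before larger ones. Finely interleaved strips of the range then have their preimages at separated points of $X$, and so receive different sampling errors.

**Construction** Assume $\liminf\sqrt N\delta_N=0$. We choose the patterns in stages $k=1,2,\dots$. Between stages, the map $Q\mapsto b(Q)$ is a bijection from the cubes of the last level onto $\varepsilon\mathbb Z^2\cap[0,1)^2$, for some mesh $\varepsilon$. Let $r$ be the side of these cubes, and put $\theta=\varepsilon\prod_iK_i^2[S_i]_{1/K_i}$, with the product over all levels so far. Initially $\varepsilon=r=\theta=1$. Appending a standard pattern at scale $\varepsilon$ divides the mesh by $\mu$ and, by Lemma 6, at least halves $\theta$.

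In stage $k$, put $\eta=2^{-k}$ and $R=2^k$, and proceed as follows.

1. Take $J$, $s_i$, and $\rho$ from Lemma 7, applied to $\mu R$ and $\eta$. Choose a multiple $K$ of $4J$ with $K\ge8\mu RJ^2/\eta$. Let $\gamma_k$ bound both $K^2[S]_{1/K}$ and $K^2[G]_{1/K}$ for the resulting sliding pattern at scale one.

2. Append standard patterns, updating $\varepsilon,r,\theta$, until $\gamma_k\theta\le\eta$ and $rJ^3\le\eta$. Call the level reached $L$. Let $Z$ be the union of the segments $I_Q$ of levels at most $L$. It is compact and null.

3. Choose $N=N_k>N_{k-1}$ such that, with $\sigma=N^{-1/2}$,
$$\delta_N\le\sigma r/K,\qquad(R+2)\sigma\le\varepsilon/2,\qquad\operatorname{vol}Z^{+(R+2)\sigma}\le\eta .\tag{7}$$
Choose the integer $T\ge1$ for which $\varepsilon'=\varepsilon\mu^{-T}$ satisfies $\tau:=\sigma r/(4\varepsilon')\in[1,\mu)$.

4. Append the sliding pattern at scale $\varepsilon'$, followed by $T$ standard patterns at scales $\varepsilon,\varepsilon/\mu,\dots,\varepsilon\mu^{1-T}$. The new mesh is $\varepsilon'/J$.

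**Lemma 8.** *The resulting map satisfies $[F]_1\le1+6\gamma$ and $F([1/4,3/4]^5)\supset[0,1]^2$.*

**Proof** By (6), the sliding level of stage $k$ contributes at most $\gamma_k\theta\le2^{-k}$ to $[F]_1$. The $t$-th level after it contributes at most $2^{1-t}\gamma\gamma_k\theta$, and the stage ends with $\theta\le2^{-k}$. Stage $k$ therefore starts with $\theta\le2^{1-k}$, so its step 2 contributes at most $2\gamma\,2^{1-k}$. Summing gives the bound.

Each stage refines the preceding grid, and the mesh tends to zero. Thus every $b\in[0,1]^2$ is a sum of one digit from each level. The corresponding nested cubes meet in a point $x$ with $F(x)=b$. □

We now apply Lemma 5 to this $F$, with $\Lambda=1+6\gamma$. The law of $W$ depends on all stages, but the constants in Lemma 5 are absolute.

**Lemma 9.** *Let $U_k$ be the set of $b\in\mathbb R^2$ for which the sampled problem of size $N_k$ is feasible. Then $\sum_k\operatorname{vol}U_k<\infty$ w.p. 1.*

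**Proof** We use the notation of stage $k$, with $\varepsilon$ and $r$ as at level $L$. Constants do not depend on $k$. We have $F_N=F+\sigma W$ and $U_k=F_N(X)^{+\delta_N}$. The event $\mathcal E_k=\{\operatorname{Lip}W\le R\}$ fails with probability at most $C\eta$. Put $w=\sigma Rr/K+\delta_N$. By (7) and the choice of $K$,
$$w\le8\mu R\varepsilon'/K\le\eta\varepsilon'/J^2.\tag{8}$$
On $\mathcal E_k$, we estimate the contributions of three parts of $X$ to $\operatorname{vol}U_k$.

*(i) Points in no cube of level $L+2$.* Here $F(x)$ is within $\varepsilon'\le\sigma$ of $Z$, and $|W(x)-W(0)|\le R$. The contribution lies in a translate of $Z^{+(R+2)\sigma}$, so its area is at most $\eta$.

*(ii) Points in a cube $Q$ of level $L+1+t$, $1\le t\le T$, but in none of its children.* Since $Q$ has side at most $r/K$, its contribution lies in a translate of $I_Q^{+w}$. As $w\le\varepsilon\mu^{1-t}$ and $|d(Q)|\le\varepsilon\mu^{1-t}$, this set has area at most $8w\varepsilon\mu^{1-t}$. There are $(J\mu^t/\varepsilon)^2$ cubes at this level. By (8), the sum over all cubes and all $t$ is at most $16\mu J^2w/\varepsilon'\le16\mu\eta$.

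*(iii) Points in a cube of level $L+T+2$.* Such an $x$ lies in a cube $Q$ of level $L$, and in the child of $Q$ with some digit $\varepsilon'(i,i')/J$. The digits of later stages sum to at most $\varepsilon'/J$ in each coordinate. Therefore
$$F(x)-b(Q)\in[0,\varepsilon]^2,\qquad\frac{F_1(x)-b_1(Q)}{\varepsilon'}\in\mathbb Z+\Big[\frac iJ,\frac{i+1}J\Big].\tag{9}$$
By (7) and (9), the contribution of $Q$ lies in a square of side $2\varepsilon$ with sides parallel to the axes.

Let $x_Q\in Q$ correspond to $\frac14(1,1,1,1,1)$, and put $x_i=x_Q+rs_ie_1/4$. Then $|x-x_i|\le rJ/K$, so
$$\sigma|W(x)-W(x_i)|+\delta_N\le Jw\le\varepsilon'/J.\tag{10}$$
Let $A$ be given by Lemma 5(b) at $x_Q$. Call $Q$ *good* if, for all $0\le i<J$,
$$|\sigma W_1(x_i)-\sigma W_1(x_Q)-\varepsilon'\tau As_i|\le\varepsilon'/J.\tag{11}$$
Since $\varepsilon'\tau=\sigma r/4$, Chebyshev's inequality shows that $Q$ fails to be good with probability at most
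$$J\cdot C\sigma^2r^3(J/\varepsilon')^2\le CrJ^3\le C\eta .$$

Suppose that $Q$ is good and $|b-F_N(x)|\le\delta_N$. By (9)–(11), the number $(b_1-b_1(Q)-\sigma W_1(x_Q))/\varepsilon'$ lies, modulo one, within $3/J$ of $i/J+\tau As_i$. As $2\varepsilon/\varepsilon'$ is an integer, the contribution of $Q$ has area at most $4\varepsilon^2\rho(\tau A)$. The density of $\tau A$ is at most $C$, and so
$$E[\rho(\tau A)]\le P(|A|>R)+C\int_{-\mu R}^{\mu R}\rho(\alpha)\,d\alpha\le C\eta .$$
Each of the $\varepsilon^{-2}$ cubes $Q$ thus contributes at most $C\eta\varepsilon^2$ in expectation.

Altogether, $E[\mathbf 1_{\mathcal E_k}\operatorname{vol}U_k]\le C2^{-k}$. By the Borel–Cantelli lemma, w.p. 1 the event $\mathcal E_k$ holds for all large $k$, and the claim follows. □

We can now state the two main results.

**Theorem 1.** *Let $p\ge2$, $n\ge p+3$, and $\liminf\sqrt N\delta_N=0$. There are a problem (1) satisfying [H1]–[H3] and deterministic sample sizes $N_k\to\infty$ with the following properties.*

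*(a) $X=[0,1]^n$, $m=1$, $M=1$, and $\psi,q$ are affine in $(x,y)$ with bounded random coefficients.*

*(b) The problem is feasible for every $b\in[0,1]^p$.*

*(c) For almost every $b$, w.p. 1 the sampled problem of size $N_k$ is infeasible for all large $k$.*

*There is also a problem with affine data, $m=5$, and $M=I$ whose sampled versions have solutions for every sample and every $b\in[0,1]^p$, but for which $\liminf_kv_{N_k}(b)\ge v(b)+1/8$ w.p. 1 for almost every such $b$.*

**Proof** For $(n,p)=(5,2)$, take $\phi=x_1$, $\psi=\kappa y+Bx+\beta$, and $q=c-a^Tx$. Lemma 8 gives (b). By Lemma 9, w.p. 1 almost every $b$ belongs to only finitely many $U_k$. Fubini's theorem gives (c).

For the last assertion, add to $\psi_i$, $i=1,2$, the deterministic term
$$\Lambda'\big[(x_1+x_{i+1}/8-1)_+-(x_1-x_{i+1}/8-7/8)_+\big].$$
This requires four more complementarity pairs. The term vanishes for $x_1\le7/8$ and equals $\Lambda'(2x_{i+1}-1)/8$ for $x_1=1$. Take $\Lambda'/8>1+\sup|\Psi|$, with $\Psi$ as in Lemma 5. The Poincaré–Miranda theorem in $(x_2,x_3)$ then gives an exactly feasible point with $x_1=1$ for every sample and every $b\in[0,1]^2$. Lemma 8 gives $v(b)\le3/4$, while (c) gives $v_{N_k}(b)\ge7/8$ for large $k$.

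For general $(n,p)$, add the constraints $x_{5+i}=b_{2+i}$ for $1\le i\le p-2$, and leave the remaining variables unused. □

**Theorem 2.** *Fix $n,p\ge1$ and deterministic tolerances $0\le\delta_N\to0$. The following statements are equivalent.*

*(a) For every problem (1) satisfying [H1]–[H3] and almost every $b$ at which it is feasible, w.p. 1 we have $v_N(b)\to v(b)$ and every accumulation point of sampled solutions is optimal.*

*(b) For every such problem and almost every such $b$, $v_N(b)\to v(b)$ in probability.*

*(c) $p=1$, or $n\le p+2$, or $\liminf\sqrt N\delta_N>0$.*

**Proof** Clearly (a) implies (b), and (b) implies (c) by Theorem 1.

Suppose $p=1$ or $n\le p+2$. By Lemma 1, Lemma 3 applies to $F$ on the relative interior of each face of $X$. Thus, for almost every feasible $b$, an optimal $x^*$ is stable within its face. Since $F_N\to F$ uniformly w.p. 1, there are points $x^N\to x^*$ in $X$ with $F_N(x^N)=b$ for large $N$. If instead $\liminf\sqrt N\delta_N>0$, Lemma 4 supplies feasible points $x^N\to x^*$. In both cases, (a) follows from the remarks after (2). □

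Theorem 1 needs both the per-scenario constraint and the infinite event space. Without the former, affine data give an affine $F$. Without the latter, $F$ is affine on each simplex of a finite triangulation of $X$. Simplices on which $F$ has rank less than $p$ have null images, and the relative interiors of the others consist of stable points. In both cases SAA converges for almost every $b$.

## 5. Conclusions and future work

For SOESC satisfying [H1]–[H3], we have determined the dimensions and tolerances that guarantee convergence of SAA for almost every right-hand side. The example does not contradict the theorem of [1], which assumes a finite event space and a constraint qualification. It shows that, for infinite event spaces, solvability of the sampled problems cannot in general be obtained from a generic choice of right-hand side. Nor can it be obtained by adding a tolerance $o(N^{-1/2})$.

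The distribution in Theorem 1 depends on the tolerance sequence, and failure is proved along a sparse sequence of sample sizes. We do not know whether, with bounded data, the probability of infeasibility can tend to one along the full sequence on a set of feasible right-hand sides of positive measure. It would also be useful to know how much smoothness of a scenario density excludes the example when $n\ge p+3$.
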